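\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KS}{\textit{C}}
\DeclareMathOperator{\poly}{\textrm{poly}}
\newcommand{\B}{\mathbb{B}}
\begin{document}
\title{A short proof of Muchnik's theorem on secret messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recipient knows a string $a$, an eavesdropper knows a string $c$, and a string $b$ has to be delivered to the recipient. An.~Muchnik proved that if $\KS(a|c)\ge\KS(b|c)+\KS(b|a)$, then some message of length $\KS(b|a)$ does this and tells the eavesdropper nothing new about~$b$. (Here $\KS$ is Kolmogorov complexity, the strings have length at most $N$, and all statements hold up to $O(\log N)$.) His proof combines the conditional description theorem with a lemma about exponentially large families of functions.

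We give a self-contained proof that needs neither of them: it consists of one union bound and one counting argument. If the assumption on $\KS(a|c)$ is dropped, the same proof gives a message that leaves the eavesdropper with at least $\min\{\KS(b|c),\ \KS(a,b|c)-\KS(b|a)\}$ bits of uncertainty about~$b$, with the same precision.
\end{abstract}

\section{Secret messages of minimal length}

This section states Muchnik's theorem and explains which part of its proof can be avoided. The new proof is contained entirely in Section~\ref{sec:proof}.

\subsection*{Complexity and enumeration}

Fix an optimal programming language. The complexity $\KS(y|x)$ is the length of a shortest program that outputs $y$ on input~$x$; see~\cite{suv}. It is at most $|y|+O(1)$, and a computable transformation of $y$ increases it by at most $O(1)$. Apart from this, our proof uses only two facts.
\begin{itemize}
\item[(A)] For every $x$ and $t$, fewer than $2^t$ strings $y$ satisfy $\KS(y|x)<t$. (Count the programs.)
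\item[(B)] If a fixed algorithm, given $c$ and $O(\log N)$ more bits, enumerates a set of at most $2^k$ objects, then each of them has complexity at most $k+O(\log N)$ given~$c$. (Specify the extra bits and the position of the object in the enumeration.)
\end{itemize}
We write $\B^k$ for the set of strings of length $k$, and $\oplus$ for bitwise addition modulo~$2$. Logarithms are binary. As usual, the length bound $N$ is at least~$2$, so that $O(\log N)$ absorbs constants.

\subsection*{Muchnik's theorem}

Think of $a$ as a key, of $b$ as a secret, and of $c$ as everything the eavesdropper knows. The three strings may depend on each other in any way. The main result of~\cite{muchnik-crypto} (Theorem~4 there) is the following.

\begin{theorem}[An.~Muchnik]\label{th:muchnik}
For some constant $d$ the following holds. Whenever strings $a,b,c$ have length at most $N$ and
$$
\KS(a|c)\ge\KS(b|c)+\KS(b|a)+d\log N,
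$$
there is a string $f$ with
$$
|f|\le\KS(b|a)+d\log N,\qquad
\KS(b|a,f)\le d\log N,\qquad
\KS(b|c,f)\ge\KS(b|c)-d\log N.
$$
\end{theorem}

Thus the message $f$ is as short as it can be, it reveals $b$ to the holder of the key, and it does not help the eavesdropper.

\subsection*{The original proof and the new one}

The only earlier proof known to us is the one in~\cite{muchnik-crypto}. It has three parts. Let $n=|a|$ and $m=\KS(b|a)$. First, the conditional description theorem~\cite{muchnik-codes} supplies a string $b'$ of length $m$ such that both $\KS(b|a,b')$ and $\KS(b'|b)$ are $O(\log N)$. This is a substantial result in its own right; its proofs use expanders, on-line matchings or extractors~\cite{muchnik-codes,mrs}. Second, a separate probabilistic lemma supplies $2^m\poly(n)$ functions such that, however half of them are removed, all but $O(2^m)$ keys are still mapped to $b'$ by some remaining function. Third, symmetry of information and averaging show that most of the functions say little about~$b$. The exceptional keys can be enumerated from $b$ and $c$, so they are too simple for $a$ to be among them.

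Why not use an arbitrary shortest program $p$ that maps $a$ to $b$ in place of~$b'$? The set of exceptional keys would then depend on $p$, and $b$ and $c$ would not be enough to enumerate it. This is the only reason for the first part.

We remove this dependence by calling a key exceptional if it fails for \emph{at least one}~$p$. The message will be $p\oplus h_i(a)$, where $h_1,\dots,h_D$ are $D=O(N)$ hash functions. The quantifier over $p$ costs just $m$ additional hash functions, and the conditional description theorem is no longer needed. A direct count then replaces symmetry of information and averaging.

The other ingredients are known. Muchnik himself adds a fingerprint of $a$ to a description of $b$ when $c$ is empty~\cite[Theorem~3]{muchnik-crypto}; that argument applies the conditional description theorem twice, and an example in~\cite{muchnik-crypto} shows that it fails for general~$c$. We also borrow two devices from that paper: choosing the message that maximizes the remaining complexity of $b$ (from the proof of Theorem~1 there), and enumerating exceptional keys. In cryptography, pads computed from the key by a random function were used to encrypt key-dependent messages by Black, Rogaway and Shrimpton~\cite{brs}. Our lemma is proved by the standard union bound for expanders (as in~\cite[Section~2.3]{mrs}), with one more factor for the choice of the strings~$p$.

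\section{A one-time pad for an arbitrary program}\label{sec:proof}

We first choose the hash functions, and then show that one of them gives a good message.

\subsection*{Combinatorial statement}

Let $h_1,\dots,h_D\colon\B^n\to\B^m$ be some functions. Say that a set $T\subset\B^m$ \emph{traps} a string $x\in\B^n$ if
$$
\exists p\in\B^m\ \ \forall i\in\{1,\dots,D\}\quad p\oplus h_i(x)\in T.
$$

\begin{lemma}\label{lem}
Let $n,m\ge0$ be integers and $D=n+2m+1$. The functions $h_1,\dots,h_D$ can be chosen so that every $T\subset\B^m$ with $\#T\le 2^{m-1}$ traps at most $\#T$ strings.
\end{lemma}

In the application, $T$ is the set of messages that say too much about~$b$. A key is trapped if, for some program, all $D$ encryptions of that program under this key say too much. By the lemma, a small set of such messages can spoil only a few keys.

\medskip
\textbf{Proof}. Choose all the values $h_i(x)$ independently and uniformly in $\B^m$. The empty set traps nothing. So if the claim fails, then for some $k$ with $1\le k\le 2^{m-1}$ there are a set $T$ of size $k$, distinct strings $x_1,\dots,x_k\in\B^n$, and strings $p_1,\dots,p_k\in\B^m$ such that
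$$
p_j\oplus h_i(x_j)\in T\quad\text{for all $i\le D$ and $j\le k$}.
$$
For fixed $T$, $x_j$ and $p_j$, these $Dk$ events are independent (the $x_j$ are distinct), and each has probability at most $1/2$. There are at most $2^{mk}$ choices for $T$, at most $2^{nk}$ for the $x_j$, and $2^{mk}$ for the~$p_j$. Hence the probability of failure is at most
$$
\sum_{1\le k\le 2^{m-1}}2^{(n+2m)k}\cdot2^{-Dk}=\sum_{1\le k\le 2^{m-1}}2^{-k}<1.\qquad\Box
$$

The property in the lemma can be checked by a finite computation. For each $n$ and $m$ we fix the lexicographically first tuple of functions that has it. This tuple is computable from $n$ and~$m$.

\subsection*{Main result}

The assumption of Theorem~\ref{th:muchnik} is needed only at the very end, so we prove a statement without it.

\begin{theorem}\label{th:main}
For all strings $a,b$ of length at most $N$ and every string $c$, there is a string $f$ of length $\KS(b|a)$ such that $\KS(b|a,f)=O(\log N)$ and
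$$
\KS(b|c,f)\ge\min\{\KS(b|c),\ \KS(a,b|c)-\KS(b|a)\}-O(\log N).
$$
The constants in $O(\cdot)$ depend only on the programming language.
\end{theorem}

\textbf{Proof}. Let $n=|a|$ and $m=\KS(b|a)$, and let $p\in\B^m$ be a program that maps $a$ to~$b$. Take the functions from Lemma~\ref{lem} and consider the $D=O(N)$ messages
$$
f_i=p\oplus h_i(a),\qquad i=1,\dots,D.
$$
Given $a$, $f_i$ and $i$, we know the lengths $n$ and $m$, so we can compute $h_i(a)$, then $p$, and then~$b$. Thus $\KS(b|a,f_i)=O(\log N)$ for every~$i$.

Let $f$ be a message $f_i$ for which $\KS(b|c,f_i)$ is largest, and let $t=\KS(b|c,f)+1$. For every string $y$ put
$$
T_y=\{g\in\B^m : \KS(y|c,g)<t\}.
$$
All the $f_i$ belong to $T_b$, so \emph{$T_b$ traps $a$}. By~(A), each $g\in\B^m$ belongs to fewer than $2^t$ of the sets $T_y$, so
$$
\sum_y\#T_y\le 2^{m+t}.\eqno(*)
$$
The numbers $n,m,t$ are at most $N+O(1)$ and take $O(\log N)$ bits. Given these numbers and $c$, we can enumerate all the sets $T_y$ in parallel. There are two cases.

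\emph{Case 1: $\#T_b>2^{m-1}$.} The strings $y$ with $\#T_y>2^{m-1}$ can be enumerated, and by~$(*)$ there are at most $2^{t+1}$ of them. One of them is $b$, so~(B) gives
$$
\KS(b|c)\le t+O(\log N).
$$

\emph{Case 2: $\#T_b\le2^{m-1}$.} Stop the enumeration of each $T_y$ if it reaches $2^{m-1}$ elements, and call the resulting set $T'_y$. Then $T'_b=T_b$. The pairs $\langle x,y\rangle$ such that $T'_y$ traps $x$ can be enumerated, because a trapped string remains trapped when the set grows. By the lemma and~$(*)$, there are at most $\sum_y\#T'_y\le2^{m+t}$ such pairs. One of them is $\langle a,b\rangle$, so~(B) gives
$$
\KS(a,b|c)\le m+t+O(\log N).
$$

In both cases $t\ge\min\{\KS(b|c),\ \KS(a,b|c)-m\}-O(\log N)$, as required.~$\Box$

\medskip
\textbf{Proof} of Theorem~\ref{th:muchnik}. Since $\KS(a,b|c)\ge\KS(a|c)-O(1)$, the assumption (with any $d\ge0$) gives $\KS(a,b|c)-\KS(b|a)\ge\KS(b|c)-O(1)$. So the string $f$ from Theorem~\ref{th:main} satisfies $|f|=\KS(b|a)$, $\KS(b|a,f)=O(\log N)$ and $\KS(b|c,f)\ge\KS(b|c)-O(\log N)$. The hidden constants do not depend on $d$, and we take $d$ larger than both of them.~$\Box$

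\section{Weaker keys and open questions}

Theorem~\ref{th:main} also applies to keys that are too simple for Theorem~\ref{th:muchnik}. Let $a,b,c$ have length at most $N$, and let $\delta=\KS(b|a)-\KS(b|a,c)$ be the amount of information that $c$ gives about $b$ when $a$ is known. The Kolmogorov--Levin formula $\KS(a,b|c)=\KS(a|c)+\KS(b|a,c)+O(\log N)$ (see~\cite{suv}; it was not used above) turns our bound into
$$
\KS(b|c,f)\ge\min\{\KS(b|c),\ \KS(a|c)-\delta\}-O(\log N).
$$
On the other hand, every $f$ with $\KS(b|a,f)=O(\log N)$, whatever its length, satisfies
$$
\KS(b|c,f)\le\min\{\KS(b|c),\ \KS(a|c)\}+O(\log N),
$$
because a description of either $b$ or $a$ is enough for the eavesdropper.

So our message is optimal also when $\delta=O(\log N)$, with no assumption on the complexity of the key. This covers empty $c$, which is Theorem~3 of~\cite{muchnik-crypto}. It also covers a partly leaked key, that is, the case $\KS(c|a)=O(\log N)$. In general the term $\delta$ cannot be omitted for messages of this length. This follows from Muchnik's negative result~\cite[Theorem~5]{muchnik-crypto}, which we do not reprove; see~\cite[Proposition~2]{crz} for an algebraic example.

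\textbf{Remark}. The list $f_1,\dots,f_D$ is built from $a$ and $b$ alone. Thus a single list of $O(N)$ messages contains, for every $c$, a message that satisfies Theorem~\ref{th:main}.

\bigskip
\textbf{Open questions}

\begin{enumerate}
\item Our hash functions are found by exhaustive search. Can they be made computable in polynomial time, if we allow $D=\poly(n+m)$ and allow $T$ to trap $\#T\cdot\poly(n+m)$ strings?

\item Is Theorem~\ref{th:main}, up to $O(\log N)$, the best guarantee for messages of length $\KS(b|a)$ that depends only on the complexities of $a$, $b$, $c$, their pairs and their triple?
\end{enumerate}

\end{document}
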